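\documentclass[journal,onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage{algorithm,algpseudocode}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\Pe}{\mathbb{P}_e^{(\ell)}}

\begin{document}
\title{The Cost of Non-Coherent Active Device Identification:\\ A Proof Without Overlap Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In massive random access, a base station must find the few active devices in a large population. Robin and Erkip showed that with on-off preambles, fast fading and one-bit energy detection, identifying $k=\Theta(1)$ devices out of $\ell$ costs $k\log\ell/C$ channel-uses, where $C$ is a single-letter mutual information. Their proof, like the group testing proofs behind it, sorts the wrong candidate sets by their overlap with the active set, bounds each class through a conditional mutual information, and then determines the worst class. In this paper, a short self-contained proof is given that needs none of these steps. The decoder adds dummy users and ranks the users by posterior probability. Symmetry makes the scores of the active users nearly equal on a logarithmic scale, while the dummies leave the real inactive users a polynomially small share of the total. The matching lower bound holds for arbitrary preambles.
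\end{abstract}

\section{Introduction}

\IEEEPARstart{M}{assive} machine-type networks connect a great many simple devices, few of which have data to send at any one time. The base station (BS) has to learn which ones these are, often without channel estimates. Robin and Erkip \cite{RE} studied a scheme in which the active devices send On-Off Keying (OOK) preambles together and the BS records only whether the received energy crosses a threshold. Their main theorem determines the minimum user identification cost, in the sense of Chen \textit{et al.} \cite{CCG}, when the number $k$ of active devices is bounded.

The problem is an instance of noisy group testing (GT), where results of this form go back to Malyutov \cite{Mal}; see \cite[Ch.~4]{AJS} for a survey. The difficulty is that a wrong candidate set can share users with the active set, and is then not independent of the output. Atia and Saligrama \cite{AS} bound the error for each overlap size by a Gallager exponent, and D'yachkov \cite[Sec.~6]{Dya} does so by the method of types. Scarlett and Cevher \cite{SC} use $2^k-1$ threshold tests, which is also the approach of \cite{RE}. Effros \textit{et al.} \cite{EKY} reduce the decoder to one threshold, but their analysis retains the conditional mutual informations and an inequality comparing them. Laarhoven \cite{Laa} gives a short analysis of the true set and the sets disjoint from it, and leaves the overlapping sets open for his decoder.

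In this paper, we show that the likelihoods of overlapping sets need not be estimated separately. Let the score of a user be the total likelihood of the candidate sets containing it. An overlapping set is then already counted in the score of an active user, and symmetry is enough to finish the argument.

Our contributions are the following:
\begin{itemize}
\item We prove achievability with i.i.d. Bernoulli preambles from symmetry and the inequalities of Markov and Chebyshev. The argument has no classification of overlaps, no conditional mutual information and no entropy inequality.
\item We prove the lower bound by a standard Fano argument, arranged so that it covers every preamble set at once. This removes the optimization over user-dependent sampling probabilities in \cite[Lemma~1]{RE}.
\end{itemize}

The theorem is that of \cite{RE}. The achievability argument is new as far as we know, but its ingredients have precedents. Moulin \cite{Mou} showed that catching one member of a symmetric fingerprinting coalition and catching all members have the same capacity. Kudekar \textit{et al.} \cite{Kud} derived capacity from symmetry and a sharp threshold for Reed--Muller codes. Coja-Oghlan \textit{et al.} \cite{CGHL} added dummy individuals in proving a GT lower bound. Our variance estimate is the classical bounded-differences argument \cite{McD}, and the exchange of sampling with and without replacement is familiar from \cite{Pol}. No result of these papers is assumed below.

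Section II sets up the model, and Section III contains the whole proof. Section IV compares it with earlier proofs, and Section V concludes.

\section{System model}

\subsection{Network model}

The users form the set $\cD=\{1,\ldots,\ell\}$. The active set $\cA$ is a uniformly random $k$-subset of $\cD$, and the BS knows $k$. User $i$ holds a preamble $(X_1^i,\ldots,X_n^i)\in\{0,1\}^n$, which is known to the BS and chosen independently of $\cA$. In channel-use $t$, the received symbol and the detector output are
\begin{equation}
S_t=\sqrt{P}\sum_{i\in\cA}h_t^iX_t^i+W_t,
\qquad
Z_t=\mathbf{1}\{|S_t|^2>\gamma\}.
\label{model}
\end{equation}
Here, the fading coefficients $h_t^i\sim\mathcal{CN}(0,\sigma^2)$ and the noise samples $W_t\sim\mathcal{CN}(0,\sigma_w^2)$ are all independent. The constants $P,\sigma^2,\sigma_w^2$ are positive, and the threshold $\gamma>0$ is a design parameter. The BS observes only $\bZ=(Z_1,\ldots,Z_n)$. This is the \textit{non-coherent $(\ell,k)$-many-access channel (MnAC)} of \cite{RE}.

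In the regime $k=\Theta(1)$, only finitely many values of $k$ occur. It therefore suffices to fix $k\geq1$ and let $\ell\to\infty$. Logarithms are binary.

\subsection{Problem formulation}

\begin{definition}
\textbf{Activity detection}: Once the preambles are fixed, a decoder is a deterministic map from $\bZ$ to a $k$-subset $\hat{\cA}$ of $\cD$.
\end{definition}

\begin{definition}
\textbf{Probability of erroneous identification}: This is $\Pe=\mathbb{P}(\hat{\cA}\neq\cA)$, taken over the active set, the fading and the noise.
\end{definition}

\begin{definition}
\textbf{Minimum user identification cost} \cite{CCG,RE}: The cost is $n(\ell)$ if two conditions hold for every $0<\epsilon<1$. With length $(1+\epsilon)n(\ell)$, some choice of preambles, threshold and decoder gives $\Pe\to0$. With length $(1-\epsilon)n(\ell)$, every choice gives $\liminf\Pe>0$.
\end{definition}

We round the first length up and the second down. The convention is immaterial, since $\epsilon$ is arbitrary and a decoder may ignore surplus channel-uses.

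\section{Minimum user identification cost}

We first reduce (\ref{model}) to a discrete channel and bound the information it can carry. We then give a decoder that meets the bound.

\subsection{Equivalent channel model}

For a set $\cB$ of users, let $V_t(\cB)=\sum_{i\in\cB}X_t^i$. Given $\cA$ and the preambles, the symbols $S_t$ are independent, and $S_t\sim\mathcal{CN}(0,v\sigma^2P+\sigma_w^2)$ with $v=V_t(\cA)$. Hence $|S_t|^2$ is exponential, and $Z_t$ is the output of the memoryless channel
\begin{equation}
p(1\mid v)=1-p(0\mid v)=e^{-\frac{\gamma}{v\sigma^2P+\sigma_w^2}},
\qquad v=0,\ldots,k,
\label{channel}
\end{equation}
with input $V_t(\cA)$. Note that every transition probability is positive.

\subsection{Maximum rate of the equivalent channel}

Let $Z$ be the output of (\ref{channel}) for the input $V\sim\operatorname{Bin}(k,q)$, and let $h$ be the binary entropy function. Define
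\begin{equation}
C=\max_{\gamma,q}I(V;Z)
=\max_{\gamma,q}\Big\{h\Big(E\Big[e^{-\frac{\gamma}{V\sigma^2P+\sigma_w^2}}\Big]\Big)
-E\Big[h\Big(e^{-\frac{\gamma}{V\sigma^2P+\sigma_w^2}}\Big)\Big]\Big\}.
\label{cap}
\end{equation}
The maximum exists because $I(V;Z)$ is continuous on $(0,\infty)\times[0,1]$ and is at most $H(Z)$, which tends to $0$ uniformly in $q$ as $\gamma\to0$ or $\gamma\to\infty$. It is positive because $p(1\mid0)\neq p(1\mid1)$.

\begin{lemma}
For all preambles of length $n$, every threshold and every decoder,
\begin{equation}
\Pe\geq1-\frac{nC+1+k\log k}{k\log\ell}-\frac{k^2}{\ell}.
\label{converse}
\end{equation}
\label{lem}
\end{lemma}

\begin{proof}
Draw $\ba=(a_1,\ldots,a_k)$ uniformly from $\cD^k$, and generate $\bZ$ by sending $V_t=\sum_{j}X_t^{a_j}$ through (\ref{channel}). Then $V_t$ is exactly $\operatorname{Bin}(k,q_t)$, where $q_t$ is the fraction of users with $X_t^i=1$. Therefore
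\begin{equation}
k\log\ell-H(\ba\mid\bZ)=H(\bZ)-\sum_{t=1}^nH(Z_t\mid V_t)
\leq\sum_{t=1}^nI(V_t;Z_t)\leq nC.
\label{info}
\end{equation}
Let $F$ indicate that some $a_j$ lies outside $\hat{\cA}$. The $a_j$ are distinct except with probability at most $k^2/\ell$, and conditioning on distinctness gives the original model. Thus $\mathbb{P}(F=1)\leq\Pe+k^2/\ell$. Given $\bZ$ and $F=0$, the vector $\ba$ has at most $k^k$ possible values, so
\[
H(\ba\mid\bZ)\leq H(F)+H(\ba\mid\bZ,F)
\leq1+k\log k+\big(\Pe+k^2/\ell\big)k\log\ell.
\]
Substituting this in (\ref{info}) gives (\ref{converse}).
\end{proof}

\subsection{Minimum user identification cost}

\begin{theorem}[Robin and Erkip \cite{RE}]
For $k=\Theta(1)$, the non-coherent $(\ell,k)$-MnAC has minimum user identification cost
\[
n(\ell)=\frac{k\log\ell}{C},
\]
with $C$ given by (\ref{cap}). The cost is achieved by i.i.d. $\operatorname{Bern}(q)$ preambles and threshold $\gamma$, where $(\gamma,q)$ attains the maximum in (\ref{cap}).
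\label{thm}
\end{theorem}

\begin{proof}
If $n\leq(1-\epsilon)k\log\ell/C$, Lemma \ref{lem} gives $\liminf\Pe\geq\epsilon$.

For achievability, fix an optimal pair $(\gamma,q)$, write $p(z)=E[p(z\mid V)]$ for the resulting output law, and set
\[
n=\Big\lceil(1+\epsilon)\frac{k\log\ell}{C}\Big\rceil,
\qquad
L=\lfloor\ell^{1+\epsilon}\rfloor,
\qquad
\tau=\ell^{\epsilon/3}.
\]
Draw all preamble entries i.i.d. $\operatorname{Bern}(q)$ and decode with Algorithm \ref{alg}. The dummy users exist only inside the decoder.

\begin{algorithm}[h]
\caption{Ranking the users in a padded population.}
\label{alg}
\begin{algorithmic}[1]
\State \textbf{Pad}: Draw fresh i.i.d. $\operatorname{Bern}(q)$ preambles for dummy users $\ell+1,\ldots,L$.
\State \textbf{Weigh}: For each $k$-subset $\cB$ of $\{1,\ldots,L\}$, set
$\displaystyle\Lambda(\cB)=\prod_{t=1}^n\frac{p(Z_t\mid V_t(\cB))}{p(Z_t)}$.
\State \textbf{Score}: For $i=1,\ldots,L$, set $T_i=\sum_{\cB\ni i}\Lambda(\cB)$.
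\State \textbf{Output}: The $k$ users of $\cD$ with the highest scores, breaking ties by index.
\end{algorithmic}
\end{algorithm}

We show that, with probability tending to one, every active user scores strictly more than every inactive user of $\cD$. This probability is the same for all active sets, so we take $\cA=\{1,\ldots,k\}$. Let $T=\sum_{\cB}\Lambda(\cB)$ be the total weight.

Permuting the preambles within $\{1,\ldots,k\}$, or within $\{k+1,\ldots,L\}$, leaves every $V_t(\cA)$ unchanged and so preserves the joint law of the preambles and $\bZ$. It permutes the scores and fixes $T$. In particular, $E[\log T_i]$ has the same value for all active $i$. Call this value $\log\mu$. Since $T_1\geq\Lambda(\cA)$,
\begin{equation}
\log\mu\geq E[\log\Lambda(\cA)]=nC\geq\log L^k.
\label{mean}
\end{equation}

\textit{1) Every active score is close to $\mu$.}
The vectors $U_t=(X_t^1,\ldots,X_t^L,Z_t)$, $t=1,\ldots,n$, are independent. Each factor of $\Lambda(\cB)$ lies in $[\kappa,1/\kappa]$, where $\kappa=\min_{z,v}p(z\mid v)>0$. Changing one $U_t$ thus multiplies every $\Lambda(\cB)$, and hence every $T_i$, by a factor in $[\kappa^2,\kappa^{-2}]$. So $\log T_i$ changes by at most the constant $b=2\log(1/\kappa)$. By independence, each martingale increment
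\[
E[\log T_i\mid U_1,\ldots,U_t]-E[\log T_i\mid U_1,\ldots,U_{t-1}]
\]
is an average of such changes. The increments are orthogonal, so $\operatorname{Var}(\log T_i)\leq nb^2$. By Chebyshev's inequality, except with probability at most $knb^2/(\log\tau)^2$,
\begin{equation}
\mu/\tau<T_i<\mu\tau\qquad\text{for all }i\in\cA.
\label{one}
\end{equation}

\textit{2) The total weight is not much larger.}
Let $T_0$ be the total weight of the sets $\cB$ disjoint from $\cA$. For such a set, the $V_t(\cB)$ are i.i.d. $\operatorname{Bin}(k,q)$ and independent of $\bZ$, so $E[\Lambda(\cB)]=1$. Hence $E[T_0]\leq L^k\leq\mu$ by (\ref{mean}), and Markov's inequality gives $T_0<\mu\tau$ except with probability at most $1/\tau$. Every other set contains an active user. Together with (\ref{one}), this yields
\begin{equation}
T\leq T_0+T_1+\cdots+T_k<(k+1)\mu\tau.
\label{two}
\end{equation}

\textit{3) The real inactive users hold a small share of it.}
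The $L$ scores add up to $kT$. By symmetry, $E[T_i/T]$ is the same for all $i>k$, whether real or dummy. Hence
\[
E\Big[\frac1T\sum_{i=k+1}^{\ell}T_i\Big]\leq k\,\frac{\ell-k}{L-k}\leq\frac{k\ell}{L}.
\]
By Markov's inequality, except with probability at most $k(k+1)\tau^2\ell/L$,
\begin{equation}
\sum_{i=k+1}^{\ell}T_i<\frac{T}{(k+1)\tau^2}.
\label{three}
\end{equation}

By (\ref{two}) and (\ref{three}), every inactive user of $\cD$ scores less than $\mu/\tau$. By (\ref{one}), every active user scores more. The error probability, averaged over all preambles, is therefore at most
\begin{equation}
\frac{knb^2}{(\log\tau)^2}+\frac1\tau+\frac{k(k+1)\tau^2\ell}{L}
=O\Big(\frac1{\log\ell}\Big)+O(\ell^{-\epsilon/3})\longrightarrow0.
\label{final}
\end{equation}

Finally, for each set of real preambles, freeze the dummy preambles at a value that minimizes the error probability. The decoder is now deterministic, and (\ref{final}) still bounds the mean of $\Pe$ over the real preambles. In particular, some fixed preamble set satisfies the same bound.
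\end{proof}

\noindent\textbf{Remark 1.} In \cite{RE}, user $i$ may draw its preamble with its own probability $q_i$, and equal probabilities are selected by an appeal to symmetry and concavity. That step needs further justification, since an average of product laws need not be a product law. Lemma \ref{lem} avoids the question. It holds for each preamble set, and hence for every choice of the $q_i$.

\noindent\textbf{Remark 2.} The ratio $T_i/T$ is the posterior probability that user $i$ is active in an $(L,k)$-MnAC. Algorithm \ref{alg} thus applies, to a padded population, the ranking rule that the belief propagation decoder of \cite[Sec.~IV-B]{RE} approximates. Like the decoder in the original proof, it is exhaustive and is meant only for analysis.

\section{Comparison with earlier proofs}

The arguments in \cite{RE,AJS,AS,Dya,SC,EKY} use different decoders, but each route to the value $k\log\ell/C$ passes through three steps. First, the wrong sets are divided by the number $s$ of active users they miss, and each class is counted. Second, a change of measure, an error exponent or a type count shows that class $s$ is harmless once $nI_s$ exceeds $s\log\ell$ by a constant factor, where
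\[
I_s=I(X^1,\ldots,X^s;Z\mid X^{s+1},\ldots,X^k).
\]
Third, an entropy argument gives $I_s/s\geq I_k/k$, so that $k-1$ of the $k$ conditions turn out to be redundant.

The proof above never produces the redundant conditions. It computes only the two expectations found in the single-user coding theorem, namely $E[\log\Lambda(\cA)]=nC$ for the true set and $E[\Lambda(\cB)]=1$ for an independent one. All overlapping sets are covered by the first inequality in (\ref{two}). In exchange, it pads the population and applies Chebyshev's inequality to $\log T_i$ instead of an i.i.d. sum. The overlap method remains the tool for questions beyond Theorem \ref{thm}, such as error exponents \cite{AS}, second-order terms \cite{EKY} and growing $k$ \cite{SC}.

\section{Conclusion}

We have given a self-contained proof that the non-coherent $(\ell,k)$-MnAC with $k=\Theta(1)$ has minimum user identification cost $k\log\ell/C$. For the lower bound, sampling users with replacement makes the channel input binomial for any preambles. For the upper bound, two symmetries take the place of the overlap analysis: one among the active users, and one between the real inactive users and the dummies.

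\end{document}
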